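# Localization and a sharp threshold for the convergence direction of the randomized Gauss–Seidel method on periodic grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean error of the randomized Gauss–Seidel method decays most slowly along the smallest singular vector, which suggests that a single run ends up in that direction. We decide when this is true for problems with $A^TA=I-(1-\lambda)P$, where $P$ is a fixed symmetric averaging stencil on a large periodic $d$-dimensional grid and $\lambda\in(0,1)$ is fixed. For almost every initial guess, the long-run squared cosine between the error and the smallest singular vector tends to $\max\{1-\theta,0\}$ as the grid grows, with an explicit $\theta$. If $\theta>1$, which always holds for $d\le2$, the error localizes: at most late iterations, nearly all of its norm lies on a number of coordinates independent of the grid size. For $d\le2$, the almost sure rate also stays strictly above the decay rate of the mean. Localization at a positive fraction of the iterations is proved for irreducible diagonally dominant M-matrices $A^TA$ under a resolvent condition. Finally, for the three-point stencil with $\lambda$ of order $n^{-1/2}$, the long-run error profile converges in law to the normalized exponential of a Brownian bridge.

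## 1. Introduction

For $A\in R^{m\times n}$ and $b\in R^m$, consider the linear least squares problem
$$\min_{x\in R^n}\|b-Ax\|_2^2 .$$
The randomized Gauss–Seidel (RGS) method solves it by minimizing over one random coordinate at a time. Leventhal and Lewis [1] proved its linear convergence in expectation. Ma, Needell and Ramdas [2] then treated it together with the randomized Kaczmarz (RK) method.

Jiao, Jin and Lu [3] explained the fast initial phase of the RK method. Later, Steinerberger [4] computed the mean of the RK error along each singular vector, and Zhang and Li [5] did so for the RGS method and its extension. Both papers infer from these means, supported by experiments with one tiny singular value, that the error finally points along the smallest singular vector. Subsequent componentwise results [6, 7] also concern expectations. However, the behavior of a single run can differ from its average behavior [8]. So the questions raised in [5], namely what determines the rate and what the ultimate direction is, are not settled by these results.

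In this paper, we answer them for the standard periodic model problems. Let $A^TA=I-(1-\lambda)P$, where $P$ is a fixed symmetric nonnegative averaging stencil on a periodic grid with $n=N^d$ points, so that $\lambda=\sigma_n^2(A)$. Put
$$\theta=\Gamma\,\frac{\lambda^2}{(1-\lambda)^2},$$
where $\Gamma$ is the lattice Green function of the stencil at the origin, which is infinite for $d\le2$. We take almost any initial guess, let the iteration number tend to infinity first, and then let $N\to\infty$. In the first three results $\lambda$ is fixed.

1. The squared cosine between the error and the smallest right singular vector tends in probability to $\max\{1-\theta,0\}$ (Theorem 4).
2. If $\theta>1$, the error concentrates on boundedly many coordinates, although the smallest singular vector is constant. If $\theta<1$, no $o(n)$ coordinates carry a positive share of it (Theorems 4 and 5).
3. The almost sure decay exponent per $n$ iterations is $\lambda+O(1/n)$ if $\theta<1$. It exceeds $\lambda$ by a constant if $d\le2$ (Theorems 4 and 6).
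4. For the three-point stencil with $2n\lambda^2\to\beta^2\in(0,\infty)$, the error profile converges in law to the normalized function $e^{\beta\mathcal B}$, where $\mathcal B$ is a Brownian bridge. The exponent is $\lambda+\lambda^2/n+\lambda^4/6+o(n^{-2})$ (Theorem 7).

A weaker form of localization needs no grid structure (Theorem 3).

The closest earlier work is in probability. On a grid, the RGS error and its gradient are finite versions of the generalized smoothing and potlatch processes of Holley and Liggett [9], and $\theta=1$ is their known second moment threshold. Nagahata and Yoshida [10] studied potlatch processes on the infinite lattice, started from one site and normalized in $\ell^1$. For $\theta>1$, and under an additional slow growth hypothesis when $d\ge3$, they showed that some site holds a fixed share of the mass for an infinite total time. Related results for directed polymers are in [11, 12]. Our results concern the long-run Euclidean direction of finite systems, uniformly in their size. They show that the second moment threshold is exactly the pathwise threshold for this direction, and that above it the whole norm localizes. In physics, Pikovsky and Politi [13] proposed that Lyapunov vectors of extended systems localize and follow the Kardar–Parisi–Zhang equation. Theorem 7 is a rigorous instance of this picture.

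Section 2 fixes the notation. Section 3 treats general M-matrices, Section 4 treats periodic grids, and Section 5 evaluates the formulas in two examples.

## 2. Notations and preliminaries

We write $A_{(j)}$ for the $j$th column of $A$, $e_{(j)}$ for the $j$th coordinate vector, and $\mathbf 1$ for the vector of ones. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and inequalities between vectors or matrices are entrywise. The singular values are $\sigma_1\ge\dots\ge\sigma_n$, with left and right singular vectors $u_\ell$ and $v_\ell$. The least squares solution is $x_\star$. For a vector $y$, let $\rho_s(y)$ be the norm of what remains after its $s$ entries of largest modulus are deleted.

We assume throughout:

**(M)** $A$ has full column rank, $n\ge2$, and $G:=A^TA=I-B$, where $B\ge0$ is irreducible, has zero diagonal, and has row sums at most one.

Set
$$\lambda=\sigma_n^2,\qquad \eta=\min_j\sum_iB_{ij}^2,\qquad \Lambda=\log(1/\eta).$$
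By the Perron–Frobenius theorem, $\lambda,\eta\in(0,1)$, $\|G\|\le2$, $G^{-1}>0$, and we may take $v_n>0$.

**Grid matrices.** Let $p$ be a symmetric, finitely supported probability distribution on $\mathbb Z^d\setminus\{0\}$ whose support generates $\mathbb Z^d$. For large $N$, let $P$ be convolution with $p$ on $(\mathbb Z/N\mathbb Z)^d$, and let $n=N^d$. We call $A$ a *grid matrix* if $G=I-(1-\lambda)P$. For example, the Tikhonov smoothing matrix
$$A=\begin{bmatrix}\sqrt\lambda\, I\\ \sqrt{(1-\lambda)/(2d)}\,D\end{bmatrix},$$
with $D$ the periodic first difference matrix, gives the nearest neighbor stencil.

Grid matrices satisfy (M), with $v_n=\mathbf 1/\sqrt n$ and with $\eta$ independent of $N$. The eigenvalues of $G$ are
$$\lambda_\xi=\lambda+\mu_\xi,\qquad \mu_\xi=(1-\lambda)(1-\hat p(\xi)),\qquad \hat p(\xi)=\sum_jp(j)\cos(\xi\cdot j),$$
where $\xi\in(2\pi/N)\mathbb Z^d\cap(-\pi,\pi]^d$. We have $\mu_\xi\asymp|\xi|^2$. With $d\xi$ the uniform probability measure on $(-\pi,\pi]^d$, define
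$$\Gamma=\int\frac{d\xi}{1-\hat p(\xi)},\qquad \theta=\frac{\Gamma\lambda^2}{(1-\lambda)^2}.$$
Thus $\Gamma<\infty$ exactly when $d\ge3$. In that case $n^{-1}\sum_{\xi\ne0}f(\xi)/\mu_\xi\to\int f(\xi)\mu_\xi^{-1}\,d\xi$ for continuous $f$. The positive constants $c$ and $C$ never depend on $n$.

## 3. Convergence directions of the RGS method

Under (M) the columns have unit norm, so the method takes the following form.

**Algorithm 1** (The RGS method).

- INPUT: $A$, $b$, $x_0\in R^n$
- For $k=1,2,\dots$ do
  - Select $j_k\in\{1,\dots,n\}$ uniformly and independently
  - Set $x_k=x_{k-1}-A_{(j_k)}^T(Ax_{k-1}-b)\,e_{(j_k)}$
- End for

For comparison, we recall the known results in expectation.

**Theorem 1** ([1, 5]). *The iterates of Algorithm 1 satisfy*
$$\mathbb E\|A(x_k-x_\star)\|^2\le(1-\lambda/n)^k\|A(x_0-x_\star)\|^2,\qquad \mathbb E\langle x_k-x_\star,v_\ell\rangle=(1-\sigma_\ell^2/n)^k\langle x_0-x_\star,v_\ell\rangle .$$

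An update at $j$ multiplies the error by $S_j=I-e_{(j)}e_{(j)}^TG$, which replaces $y_j$ by $(By)_j$. In the proofs, each coordinate is updated at the times of an independent Poisson process of rate one. This leaves the law of the index sequence unchanged. Let $\nu_j(t)$ count the updates of $j$ up to time $t$, and let $\Pi_t$ be the product of all update matrices up to time $t$. Each $S_j$ is nonnegative and increases neither $\|y\|_\infty$ nor $y^TGy$. Hence
$$\Pi_t\ge0,\qquad \|\Pi_ty\|_\infty\le\|y\|_\infty,\qquad \|\Pi_t\|^2\le2/\lambda,\qquad \mathbb E\,\Pi_t=e^{-tG}.\tag{1}$$

The cone $\mathcal C=\{y\ne0:Gy\ge0\}$ consists of positive vectors. It is invariant because $GS_j=S_j^TG$. For $y\in\mathcal C$ we have $y\ge By\ge B^2y\ge\eta y$, so
$$\eta^{\nu_j(t)}y_j\le(\Pi_ty)_j\le y_j .\tag{2}$$
By concavity of the logarithm, for $y\in\mathcal C$ and $0\le h\le y$ with $h\neq0$,
$$\log\|\Pi_ty\|\ge\log\|h\|-\Lambda\bar\nu,\qquad \bar\nu=\sum_j\frac{h_j^2}{\|h\|^2}\nu_j(t),\qquad\mathbb E\bar\nu=t.\tag{3}$$
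Finally, for symmetric $R$, an update at $j$ changes $y^TRy$ by
$$\Delta_j=-(Gy)_j\big[2(Ry)_j-R_{jj}(Gy)_j\big],\qquad\text{and}\qquad \sum_j\Delta_j^2\le64\|R\|^2\|y\|_\infty^2\|y\|^2 .\tag{4}$$

We first define the ultimate direction. The proof is a standard contraction argument for nonnegative matrices; compare [14].

**Theorem 2.** *Under (M), there are a random unit vector $Z\in\mathcal C$ and a number $\gamma\ge\lambda$ with the following properties. For Lebesgue almost every $x_0$, the normalized error converges in law to $Z$ up to sign. Moreover, almost surely, for every even continuous $f$,*
$$\frac1k\sum_{i=1}^kf\Big(\frac{x_i-x_\star}{\|x_i-x_\star\|}\Big)\to\mathbb Ef(Z),\qquad \frac nk\log\|x_k-x_\star\|\to-\gamma .$$
*If $Z$ is independent of the Poisson processes, then*
$$\Pi_tZ/\|\Pi_tZ\|\ \text{ has the law of } Z,\qquad \mathbb E\log\|\Pi_tZ\|=-\gamma t.\tag{5}$$

**Proof.** Let $H=(S_n\cdots S_1)^{n+1}$, and follow the support of $e_{(i)}$ through these sweeps. The first sweep either empties the support or creates two adjacent indices in it. Two adjacent indices are never lost, and their connected component in the support grows with each sweep until it contains every index. So each column of $H$ is zero or positive. Thus $H_{ij}\ge\delta H_{i'j}$ for all $i,i',j$ and some $\delta\in(0,1)$.

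For $y>0$ and any $w$, consider the ratios $w_i/y_i$. An update of both vectors replaces these ratios by convex combinations of them. Under $H$, the weights $H_{ij}y_j/(Hy)_i$ in any two rows agree within a factor $\delta^{-2}$. So $H$ shrinks the range of the ratios by the factor $1-\delta^2$. If $w>0$, one application of $H$ also brings all ratios within a factor $\delta^{-2}$ of each other.

Extend $(j_k)$ to a two-sided independent sequence. The word defining $H$ occurs infinitely often in both directions. Therefore the normalized vectors $S_{j_k}\cdots S_{j_{-r}}v_n$ converge as $r\to\infty$. Their limits $Z_k\in\mathcal C$ form a stationary ergodic sequence, and $Z_k$ is proportional to $S_{j_k}Z_{k-1}$.

Likewise, the ratios of $x_k-x_\star$ to $S_{j_k}\cdots S_{j_1}Z_0$ tend to a common limit. This limit is a linear functional of $x_0-x_\star$ that equals one at $Z_0$. By Fubini's theorem, it is almost surely nonzero for almost every $x_0$. The normalized error then approaches $\pm Z_k$.

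Birkhoff's ergodic theorem now gives both limits, with $Z=Z_0$ and $\gamma=-n\,\mathbb E\log\|S_{j_1}Z_0\|$, which is finite by (2). The number of updates up to time $t$ has mean $nt$ and is independent of the indices, which gives (5).

By (1), the variable $e^{\lambda t}\langle\Pi_tZ,v_n\rangle/\langle Z,v_n\rangle$ has mean one. By (5), its logarithm has mean $(\lambda-\gamma)t$. Jensen's inequality gives $\gamma\ge\lambda$. ∎

**Remark 1.** The law of $Z$ describes the long-run frequencies of directions along one run. Since $AS_j=(I-A_{(j)}A_{(j)}^T)A$, the vector $AZ/\|AZ\|$ is also the ultimate direction of the RK method for consistent systems with matrix $A^T$.

The next theorem contains the localization mechanism. A spread-out part of the error evolves according to its second moment. If that moment decays more slowly than the typical error, such a part cannot keep a sizable share of the norm.

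**Theorem 3.** *Assume (M), and suppose that some $a\in(0,\lambda)$ satisfies*
$$a^2\big[(G-aI)^{-1}\big]_{jj}\ge1-a\qquad\text{for all } j.\tag{6}$$
*Put $\alpha=(\lambda-a)/(4a)$. There is $s_0$, depending only on $\lambda-a$ and $\eta$, such that*
$$\mathbb P\big(\rho_s(Z)\le s^{-\alpha}\big)\ge\frac{\lambda-a}{\lambda-a+4\Lambda}\qquad\text{for } s_0\le s\le n .$$

**Proof.** Condition (6) gives $a^2\ge(1-a)(\lambda-a)$, so $a\ge\lambda-a$. All constants below therefore depend only on $\lambda-a$ and $\eta$. Let
$$R=G^2(G-aI)^{-1}=G+aI+a^2(G-aI)^{-1},\qquad V(y)=y^TRy .$$
Then $c\|y\|^2\le V(y)\le C\|y\|^2$, $GR=aR+G^2$, and $R_{jj}\ge2$. By (4), the changes of $V$ satisfy
$$\sum_j\Delta_j=-2aV(y)+\sum_j(R_{jj}-2)(Gy)_j^2\ge-2aV(y).\tag{7}$$

Condition on $Z$. Let $h$ be obtained by capping the entries of $Z$ at its $s$th largest entry. Then
$$0<h\le Z,\qquad \|h\|\ge\rho_s(Z),\qquad \|h\|^2\ge s\|h\|_\infty^2 .$$
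Set
$$t=\Big\lfloor\frac1{2a}\log\frac s{\log s}\Big\rfloor,\qquad U_r=e^{2ar}\,\frac{V(\Pi_rh)}{V(h)} .$$
By (7), $U$ has nonnegative drift. By (1) and (4), the squares of its possible jumps at time $r$ sum to at most $\varepsilon_rU_r$, where $\varepsilon_r=Ce^{2ar}/s$. For large $s$ we have $\varepsilon_r\le1/2$ on $[0,t]$.

Consider $(1-U_r)_+^2$. If $U_r\ge2$, no jump takes $U$ below one, so its drift is zero. If $U_r<2$, Taylor's formula bounds its drift by $2\varepsilon_r$. Hence
$$\mathbb P(U_t<1/2\mid Z)\le8\int_0^t\varepsilon_r\,dr\le\frac C{\log s}\le\frac Ct .$$
On $\{U_t\ge1/2\}$, positivity gives $\|\Pi_tZ\|\ge\|\Pi_th\|\ge ce^{-at}\|h\|$. On the complement we use (3). Since $\bar\nu$ has variance at most $t/s$,
$$\mathbb E[\bar\nu\,;\,U_t<1/2\mid Z]\le C+\sqrt{t/s}\le C .$$
Combining the two events yields
$$\psi(Z):=\mathbb E\big[\log\|\Pi_tZ\|\mid Z\big]+\gamma t\ \ge\ \log\|h\|+(\lambda-a)t-C .$$
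As $s\to\infty$, we have $\alpha\log s=(\tfrac12+o(1))(\lambda-a)t$. Together with (5), this shows that for $s\ge s_0$,
$$\mathbb E\psi(Z)=0,\qquad \psi(Z)\ge\tfrac14(\lambda-a)t\quad\text{on }\{\rho_s(Z)>s^{-\alpha}\}.\tag{8}$$
By (3), $\psi(Z)\ge-\Lambda t$ always holds. The probability $\pi$ of the event in (8) therefore satisfies $\pi(\lambda-a)/4\le(1-\pi)\Lambda$, which is the claim. ∎

**Remark 2.** Jensen's inequality gives $[(G-aI)^{-1}]_{jj}\ge1/(1-a)$. So (6) holds with $a=1/2$ for every matrix satisfying (M) with $\lambda>1/2$. If equality holds in (6) for all $j$, then (7) gives $\mathbb EV(x_k-x_\star)=(1-2a/n)^kV(x_0-x_\star)$, which identifies the exact mean square rate.

## 4. Convergence directions on periodic grids

In this section $A$ is a grid matrix. The stencil and $\lambda$ are fixed, except in Theorem 7. Write
$$\bar\Pi_t=e^{\lambda t}\Pi_t,\qquad y_t=\bar\Pi_ty_0,\qquad \hat y(\xi)=\frac1n\sum_jy_je^{-i\xi\cdot j},$$
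and put
$$c_\xi(t)=\mathbb E|\hat y_t(\xi)|^2,\qquad q(t)=\sum_\xi\lambda_\xi^2c_\xi(t)=\frac1n\mathbb E\|Gy_t\|^2 .$$
An update at $j$ subtracts $(Gy)_je^{-i\xi\cdot j}/n$ from $\hat y(\xi)$. Summing over $j$ gives
$$c_\xi'=-2\mu_\xi c_\xi+q/n,\qquad\text{and so}\qquad q=q_0+K*q,\tag{9}$$
where $*$ is convolution on $[0,t]$ and
$$q_0(t)=\sum_\xi\lambda_\xi^2c_\xi(0)e^{-2\mu_\xi t},\qquad K(t)=\frac1n\sum_\xi\lambda_\xi^2e^{-2\mu_\xi t}.$$

Let $\mathcal C_1$ be the set of vectors in $\mathcal C$ whose entries have average one. For $y_0\in\mathcal C_1$, the inequality $Gy_0\ge0$ gives $\lambda_\xi|\hat y_0(\xi)|\le\lambda$. The average $W_t=\hat y_t(0)$ is a positive martingale with $W_0=1$. An update at $j$ multiplies it by $1-\lambda(Gy)_j/\|Gy\|_1\ge1-\lambda$. For the stationary start $Y=nZ/\|Z\|_1$, the proof of Theorem 2 gives
$$\mathbb E\log W_t=-(\gamma-\lambda)t.\tag{10}$$

**Lemma 1.** *For symmetric $R$ and deterministic $h$,*
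$$\operatorname{Var}\big((\Pi_th)^TR\,\Pi_th\big)\le512\,t\lambda^{-3}\|R\|^2\|h\|_\infty^2\|h\|^2 .$$

**Proof.** Put $R_r=\mathbb E[\Pi_r^TR\,\Pi_r]$, so that $\|R_r\|\le2\|R\|/\lambda$. The process $(\Pi_rh)^TR_{t-r}\Pi_rh$ is a martingale on $[0,t]$. Its quadratic variation is bounded in mean by (1) and (4). ∎

**Lemma 2.** *Suppose that $\mathbb EW_T^2\le C_0$ for every $y_0\in\mathcal C_1$. Then, for every such $y_0$ and every integer $r\ge1$,*
$$\mathbb P\Big(\inf_{t\le T}W_t<\big(\tfrac{1-\lambda}2\big)^r\Big)\le\Big(1-\frac1{4C_0}\Big)^r .$$

**Proof.** Let $\zeta$ be the first time at which $W\le1/2$. Optional stopping and the Cauchy–Schwarz inequality give $1\le\frac12+(C_0\mathbb P(\zeta>T))^{1/2}$. So $\mathbb P(\zeta>T)\ge1/(4C_0)$. Since $W_\zeta\ge(1-\lambda)/2$, the event in the lemma requires $r$ successive halvings by time $T$. The strong Markov property completes the proof. ∎

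We can now determine the ultimate angle.

**Theorem 4.** *For grid matrices with fixed $p$ and $\lambda$, as $N\to\infty$,*
$$\langle Z,v_n\rangle^2\to\max\{1-\theta,0\}\qquad\text{in probability}.$$
*If $\theta<1$, then also $0\le\gamma-\lambda\le C/n$, and $\rho_s(Z)\to1$ in probability whenever $s=o(n)$. In that case, for every continuous $\phi$,*
$$\sum_\ell\phi(\sigma_\ell^2)\langle Z,v_\ell\rangle^2\to(1-\theta)\phi(\lambda)+\frac{\lambda^2}{1-\lambda}\int\frac{\phi(\lambda_\xi)}{\mu_\xi}\,d\xi\qquad\text{in probability}.\tag{11}$$

**Proof.** *Step 1: the flat start.* As $N\to\infty$, $K$ converges locally uniformly to $K_\infty(t)=\int\lambda_\xi^2e^{-2\mu_\xi t}d\xi$. Since $\int\mu_\xi\,d\xi=1-\lambda$,
$$\kappa:=\int_0^\infty K_\infty(t)\,dt=\int\frac{(\lambda+\mu_\xi)^2}{2\mu_\xi}\,d\xi=1-\frac{(1-\lambda)(1-\theta)}2 .$$
For $y_0=\mathbf 1$, the function $q$ converges locally uniformly to the solution of $q_\infty=\lambda^2+K_\infty*q_\infty$. By its Neumann series, $q_\infty$ increases to $\lambda^2/(1-\kappa)$ if $\theta<1$, and to infinity otherwise. For fixed $t$, (9) and Lemma 1 give $W_t\to1$ and
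$$\frac1ny_t^T\phi(G)y_t\to\phi(\lambda)+\int\phi(\lambda_\xi)\int_0^te^{-2\mu_\xi(t-r)}q_\infty(r)\,dr\,d\xi$$
in probability. If $\theta<1$, the right side tends, as $t\to\infty$, to
$$\phi(\lambda)+\frac{\lambda^2}{(1-\lambda)(1-\theta)}\int\frac{\phi(\lambda_\xi)}{\mu_\xi}\,d\xi .\tag{12}$$
For $\phi=1$ this equals $1/(1-\theta)$.

*Step 2: bounds for an arbitrary start when $\theta<1$.* Here $d\ge3$. Take $y_0\in\mathcal C_1$ and $T=\varepsilon n$, with $\varepsilon>0$ small and fixed. Let $\mu_*=\min_{\xi\ne0}\mu_\xi\ge cN^{-2}$ and $\tilde K=K-\lambda^2/n$. For some $\kappa'<1$ and all large $N$,
$$\int_0^TK\le\kappa+\varepsilon\lambda^2+o(1)\le\kappa',\qquad \int_0^\infty e^{2\varepsilon\mu_*t}\tilde K(t)\,dt\le\frac{\kappa+o(1)}{1-\varepsilon}\le\kappa' .$$
Also $\int_0^Tq_0\le\lambda^2\big(T+\sum_{\xi\ne0}(2\mu_\xi)^{-1}\big)\le Cn$. So (9) gives $\int_0^Tq\le Cn$, and then $\mathbb EW_t^2=c_0(t)\le C$ for $t\le T$. By Lemma 2, $\mathbb E|\log W_T|\le C$. In particular, (10) gives $\gamma-\lambda\le C/n$.

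Separating the mode $\xi=0$ in (9), we obtain
$$q(t)\le C+ne^{-2\mu_*t}+(\tilde K*q)(t),\qquad t\le T.$$
Thus $M=\sup_{t\le T}q(t)/(1+ne^{-2\varepsilon\mu_*t})$ satisfies $M\le C+\kappa'M$. Since $\mu_*T\ge cN$, it follows that $q\le C$ on $[T/2,T]$. Integrating (9) over this interval gives
$$c_\xi(T)\le Ce^{-\mu_*T}+\frac C{n\mu_\xi}\le\frac C{n\mu_\xi},\qquad\xi\ne0.\tag{13}$$

*Step 3: comparison with the flat start when $\theta<1$.* Take $y_0=Y$ and write $y_T=W_T\mathbf 1+w$. Continue for a fixed time $t$ with an independent copy $\bar\Pi_t'$. Then
$$y_{T+t}/W_T=\bar\Pi_t'\mathbf 1+\bar\Pi_t'w/W_T,$$
and the direction of this vector has the law of $Z$.

Apply (9) to the evolution of $w$. By (13), its $q$ is bounded by $C$ on $[0,T]$. Fatou's lemma shows that $\bar q=\limsup_Nq$ satisfies
$$\bar q(t)\le C\int\frac{e^{-2\mu_\xi t}}{\mu_\xi}\,d\xi+(K_\infty*\bar q)(t).$$
Hence $\limsup_t\bar q\le\kappa\limsup_t\bar q$, so $\bar q(t)\to0$. Since $1/W_T$ is tight, $\|\bar\Pi_t'w\|/(W_T\sqrt n)$ tends to zero in probability as $N\to\infty$ and then $t\to\infty$.

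Step 1 and (12) now give (11) and the limit $1-\theta$. The entries of $\bar\Pi_t'\mathbf 1$ are at most $e^{\lambda t}$, which gives the assertion about $\rho_s$.

*Step 4: the case $\theta\ge1$.* Take $y_0=Y$. Then $\langle Z,v_n\rangle^2$ has the law of $nW_t^2/\|y_t\|^2$, and $\mathbb EW_t=1$. So it suffices to find, for each $L>1$, a time $t$ with
$$\limsup_N\mathbb P(\|y_t\|^2<Ln)\le1/L .$$
By Step 1, we can choose $t$ with $\mathbb E\|\bar\Pi_t\mathbf 1\|^2\ge8Ln$ for large $N$. Put $L'=Le^{2\Lambda Lt}$ and condition on $Y$.

If $\|Y\|^2\ge L'n$, the bound follows from (3), because $\mathbb P(\bar\nu>Lt)\le1/L$. Otherwise, $h=\min\{Y,2L'\mathbf 1\}$ has average at least $1/2$. The solution of (9) is linear and increasing in its initial values, so $\mathbb E\|\bar\Pi_th\|^2\ge2Ln$. By Lemma 1, the variance of $\|\bar\Pi_th\|^2$ is $O(n)$. Since $y_t\ge\bar\Pi_th\ge0$, Chebyshev's inequality finishes the proof. ∎

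**Remark 3.** For $\theta<1$, taking $\phi(x)=x$ gives the limits of the squares of the two RGS quantities plotted in [5]:
$$\|AZ\|^2\to\frac{\sigma_n^2}{1-\sigma_n^2},\qquad \Big\langle\frac{AZ}{\|AZ\|},u_n\Big\rangle^2\to(1-\sigma_n^2)(1-\theta).$$
So even below the threshold, the Rayleigh quotient does not approach $\sigma_n^2$.

We turn to $\theta>1$. The function
$$a\mapsto\frac{a^2}{1-a}\int\frac{d\xi}{\lambda_\xi-a}$$
increases continuously from $0$ to $\theta$ on $(0,\lambda)$. It therefore equals one at a unique $a_*<\lambda$. By convergence of Riemann sums, (6) holds for each fixed $a\in(a_*,\lambda)$ and all large $N$.

The gradient $Gy$ evolves by $Q_t=G\Pi_tG^{-1}$, which is a product of the nonnegative matrices $S_j^T$. We use the fractional moment bound from polymer theory [11, 15]:
$$-\omega\gamma t\le\log m_\omega,\qquad m_\omega:=\mathbb E\sum_i(Q_t)_{i0}^{\omega},\qquad 0<\omega\le1.\tag{14}$$
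To verify it, note that subadditivity of $x^\omega$, independence and translation invariance give $\mathbb E\|Q_{kt}g\|_1^\omega\le m_\omega^k\sum_jg_j^\omega$ for $g\ge0$. Now take $g=GZ$, apply Jensen's inequality and (5), and let $k\to\infty$.

**Theorem 5.** *Consider grid matrices with fixed $p$ and $\lambda$ such that $\theta>1$. Fix $a\in(a_*,\lambda)$ and put $\alpha=(\lambda-a)/(4a)$. For all large $N$ and all $2\le s\le n$,*
$$\mathbb P\big(\rho_s(Z)>s^{-\alpha}\big)\le C(\log s)^{-1/3},$$
*where $C$ depends on neither $N$ nor $s$.*

**Proof.** We show that no state decays much faster than the stationary one. Precisely, for all unit vectors $y\in\mathcal C$ and all integers $t\ge4$,
$$\mathbb E\log\|\Pi_ty\|\ge-\gamma t-C\sqrt t\log t.\tag{15}$$
Given (15), we have $\psi(Z)\ge-C\sqrt t\log t$ in (8). The event in (8) then has probability at most $Ct^{-1/2}\log t$ with $t\asymp\log s$. This proves the theorem, after enlarging $C$ to cover bounded $s$.

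To prove (15), let
$$F=\log\|Q_te_{(0)}\|_1=\log\big(\lambda\mathbf 1^T\Pi_tG^{-1}e_{(0)}\big).$$
Let $F_k$ be the same quantity with all updates in $(k-1,k]$ deleted. Since $G^{-1}e_{(0)}\in\mathcal C$, (2) and Jensen's inequality give
$$0\le F_k-F\le\Lambda\sum_jw_j\big(\nu_j(k)-\nu_j(k-1)\big),$$
where the $w_j$ are probability weights determined by the updates outside $(k-1,k]$.

Write $\mathbb E_k$ for conditioning on the updates up to time $k$. Because $\mathbb E_kF_k=\mathbb E_{k-1}F_k$, the martingale differences $D_k=\mathbb E_kF-\mathbb E_{k-1}F$ satisfy $D_k\le\Lambda$ and $\mathbb E_{k-1}D_k^2\le2\Lambda^2$. Using $e^x\le1+x+Cx^2$ for $x\le\Lambda$, we obtain
$$\mathbb Ee^{\omega(F-\mathbb EF)}\le e^{C\omega^2t},\qquad0\le\omega\le1 .$$

Let $\chi$ be the number of nonzero entries of $Q_te_{(0)}$. A nonzero entry at graph distance at least $r$ from $0$ requires $r$ updates in time order along a path. This has probability at most $(Ct)^r/r!$. Balls of radius $r$ have $O(r^d)$ points, so $\mathbb E\chi^2\le Ct^{2d}$.

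For $\omega=t^{-1/2}$, (14) and the Cauchy–Schwarz inequality give
$$-\omega\gamma t\le\log\mathbb E[\chi e^{\omega F}]\le\omega\,\mathbb EF+C\log t .$$
Since $\|Q_te_{(0)}\|\ge\chi^{-1/2}e^F$, it follows that $\mathbb E\log\|Q_te_{(0)}\|\ge-\gamma t-C\sqrt t\log t$.

Finally, for $g=Gy\ge0$ we have $\|Q_tg\|^2\ge\sum_jg_j^2\|Q_te_{(j)}\|^2$. By concavity and translation invariance, the same lower bound holds for $\mathbb E\log(\|Q_tg\|/\|g\|)$. As $Q_tg=G\Pi_ty$ and $G$ has condition number at most $2/\lambda$, this proves (15). ∎

**Remark 4.** A spectral projector $E$ of $G$ with rank $r$ has diagonal entries $r/n$. Hence $\|EZ\|\le\rho_s(Z)+\sqrt{sr/n}$. For $\theta>1$, the ultimate error is therefore asymptotically orthogonal to every spectral subspace of dimension $o(n)$, including those of the smallest singular values.

In low dimensions, the smallest singular value does not give the rate either. Analogues of the next theorem are known for directed polymers [15, 16], and for potlatch processes on $\mathbb Z$ [10, Proposition 1.2.2]. The use of moment growth in the proof is in the spirit of [17].

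**Theorem 6.** *For grid matrices with $d\le2$ and fixed $p$ and $\lambda$, we have $\liminf_{N\to\infty}\gamma>\lambda$.*

**Proof.** Fix $a\in(a_*,\lambda)$, and first work on a grid of large side $L$. For $y_0\in\mathcal C_1$, put $g_t=Gy_t/\|Gy_0\|_1$. Then $W_t=\|g_t\|_1$ and $\|g_0\|^2\ge L^{-d}$. Define $\tau$ by $e^{2\lambda\tau}=L^d$, and let $\delta=1-\mathbb E\sqrt{W_\tau}$.

From $\sqrt{1-u}\le1-u/2-u^2/8$ we get
$$\delta\ge\frac{\lambda^2}8\int_0^\tau\mathbb E\big[W_t^{-3/2}\|g_t\|^2\big]\,dt.\tag{16}$$
By (7), $\mathbb E\|g_t\|^2\ge ce^{2(\lambda-a)t}\|g_0\|^2$. By (1), $\|g_t\|^2\le Ce^{2\lambda t}\|g_0\|^2$. For $t\le\tau$ we also have $\mathbb E(\sqrt{W_t}-1)^2\le2\delta$, so $\mathbb P(W_t>2)\le C\delta$. Therefore
$$\mathbb E\big[\|g_t\|^2;\,W_t\le2\big]\ge e^{2\lambda t}\|g_0\|^2\big(ce^{-2at}-C\delta\big).$$
If $C\delta\le\frac c2e^{-2a\tau}$, we insert this in (16) and integrate over $[\tau-1,\tau]$. In either case we conclude, with a new constant, that
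$$\delta\ge ce^{-2a\tau}\ge cL^{-2+3\varepsilon},\qquad 3\varepsilon:=2(1-a/\lambda)\in(0,1].$$
This bound is uniform in $y_0$. For $T=L^{2-\varepsilon}$ and large $L$, the Markov property gives $\mathbb E\sqrt{W_T}\le e^{-L^\varepsilon}$.

Now let $N\ge L$ and $g_0=e_{(0)}$. The entry $e^{\lambda T}(Q_T)_{i0}$ is a sum of nonnegative weights over paths from $0$ to $i$ that jump whenever their current position is updated. The expected weights form the law of the continuous-time random walk with jump rates $B_{ij}$.

The total weight of the paths that stay in $[-L/4,L/4]^d$ has the same law for all $N\ge L$. The remaining paths have expected weight at most $Ce^{-cL^2/T}$, by the exponential maximal inequality for this walk. So $\mathbb E\sqrt{W_T}\le Ce^{-cL^\varepsilon}$ for all $N\ge L$.

The walk reaches a distance $r\ge T$ with probability at most $Ce^{-cr}$. Thus, for one sufficiently large $L$ and all $N\ge L$,
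$$\sum_i\mathbb E\big(e^{\lambda T}(Q_T)_{i0}\big)^{1/2}\le CT^de^{-cL^\varepsilon}+C\sum_{r\ge T}r^{d-1}e^{-cr/2}\le\frac12 .$$
By (14), $\gamma\ge\lambda+(2\log2)/T$ for all these $N$. ∎

Our last result identifies the full law of the direction in the one-dimensional crossover between alignment and localization. It uses the stochastic heat equation on the circle of length one,
$$\partial_\tau X=\tfrac12\partial_x^2X+\beta X\dot{\mathcal W},\tag{17}$$
where $\dot{\mathcal W}$ is space-time white noise. Let $\mathcal B$ be a standard Brownian bridge on $[0,1]$. We need two known facts.

- The Markov process $X/\int X$ on probability measures has a unique invariant law, namely that of $e^{\beta\mathcal B}/\int e^{\beta\mathcal B}$ [18, Theorem 2.1].
- Started from this law, $\mathbb E\log\int X(1,x)\,dx=-\beta^2/2-\beta^4/24$ [19, 20].

The proof follows the martingale problem approach of Bertini and Giacomin [21]. An energy identity specific to Gauss–Seidel updates identifies the noise.

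**Theorem 7.** *Let $d=1$ and $p(\pm1)=1/2$, and let $\lambda$ depend on $n$ so that $2n\lambda^2\to\beta^2$ with $0<\beta<\infty$. Then the step function $x\mapsto\sqrt n\,Z_{\lfloor nx\rfloor}$ converges in law in $L^2[0,1]$ to $e^{\beta\mathcal B}/\|e^{\beta\mathcal B}\|_{L^2}$, and*
$$n^2(\gamma-\lambda)\to\frac{\beta^2}2+\frac{\beta^4}{24}.$$

**Proof.** Index the frequencies by $\xi=2\pi l/n$ with $-n/2<l\le n/2$, so that $\mu_l\asymp l^2/n^2$. We work on $0\le t\le n^2T$ with $T$ fixed and arbitrary.

*Step 1: moment bounds.* Let $y_0\in\mathcal C_1$ and $r=r_0/n^2$. For a large constant $r_0$ and all large $n$,
$$\int_0^\infty e^{-rt}K(t)\,dt\le\frac{1+\lambda}2+\frac{\lambda^2}n\sum_l\frac1{2\mu_l+r}\le\frac{1+\lambda}2+\frac C{\sqrt{r_0}}\le\frac34 .$$
Similarly, $\int_0^\infty e^{-rt}q_0\,dt\le\lambda^2\sum_l(2\mu_l+r)^{-1}\le Cn$. So (9) gives
$$\int_0^{n^2T}q\le Cn,\qquad \mathbb E\sup_tW_t^2\le C,\qquad \int_0^Tc_l(n^2\tau)\,d\tau\le\frac C{1+l^2},\tag{18}$$
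where the middle bound also uses Doob's inequality. By Lemma 2, $1/\inf_tW_t$ is tight and $\log W_t$ is bounded in $L^2$.

*Step 2: the quadratic variation.* Let $X_n(\tau)$ be the measure with mass $(y_{n^2\tau})_j/n$ at $j/n$. Fix a real trigonometric polynomial $\phi$, and put $\phi_j=\phi(j/n)$. The drift of $\langle X_n,\phi\rangle$ is $\langle X_n,\frac12\phi''+o(1)\rangle$. Its martingale part $M_n^\phi$ jumps by $-\phi_j(Gy)_j/n$ at an update of $j$. These jumps have modulus at most $C\lambda W$.

Let $\Psi=\operatorname{diag}(\phi_j^2)$ and $\mathcal E=y^T\Psi Gy$. Between updates, $\mathcal E'=2\lambda\mathcal E$. An update at $j$ changes $\mathcal E$ by
$$-(Gy)_j(G\Psi y)_j=-\phi_j^2(Gy)_j^2-(Gy)_j\big((G\Psi-\Psi G)y\big)_j .$$
Summing up to $t=n^2\tau$ gives the pathwise identity
$$n^2[M_n^\phi](\tau)=2\lambda\int_0^t\mathcal E+\mathcal E(0)-\mathcal E(t)-\sum_{\text{updates}}(Gy)_j\big((G\Psi-\Psi G)y\big)_j .$$

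We estimate the terms with (18). First, $|\mathcal E|\le C\|y\|_1\|Gy\|_1=C\lambda n^2W^2$, so the boundary terms are $o(n^2)$ in mean. Second, $\|G\Psi-\Psi G\|\le C/n$ and $\|y\|\le\|Gy\|/\lambda$. The last sum therefore has expected total variation at most $C\lambda^{-1}\int q=O(n^{3/2})$. Third, summation by parts gives
$$|\mathcal E-\lambda y^T\Psi y|\le C\big(y^T(G-\lambda I)y+n^{-2}\|y\|^2\big).$$
The time integral of the right side has mean $O(n^2)$, which becomes $o(n^2)$ after multiplication by $2\lambda$. Thus, with an error whose supremum over $\tau\le T$ tends to zero in mean,
$$[M_n^\phi](\tau)=\beta^2\int_0^\tau\frac1n\sum_j\phi_j^2\,(y_{n^2\tau'})_j^2\,d\tau'+o(1).\tag{19}$$

*Step 3: the limit equation.* By (18), keeping only the modes $|l|\le J$ of $y$ changes the integral in (19) by $O(J^{-1/2})$ in mean. For large $n$, the truncated integrand is a fixed quadratic polynomial in these modes, bounded by $C_JW^2$.

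Consequently, over an interval of length $\delta$ after a stopping time, the increment of $M_n^\phi$ has second moment at most $C_J\delta+CJ^{-1/2}+o(1)$. Aldous's criterion gives tightness of each Fourier coefficient of $X_n$, and the jumps vanish in the limit.

Any subsequential limit $X$ is a continuous measure-valued process with $\mathbb E\int_0^T\|X\|_{L^2}^2<\infty$. The martingales are bounded in $L^2$, and their quadratic variations converge jointly with them [22, Section VI.6]. By (19) and the truncation estimate,
$$\langle X(\tau),\phi\rangle-\langle X(0),\phi\rangle-\frac12\int_0^\tau\langle X,\phi''\rangle$$
is a continuous martingale with quadratic variation $\beta^2\int_0^\tau\!\int\phi^2X^2$. By the standard representation of such martingales [21, 23], $X$ solves (17) on an extended probability space.

This is the usual solution. Indeed, for two solutions with the same noise and initial value, the mean squared $L^2$ distance $u$ is integrable. Itô's isometry gives $u(\tau)\le C\int_0^\tau(\tau-\tau')^{-1/2}u(\tau')\,d\tau'$, so $u=0$.

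*Step 4: stationarity.* Take $y_0=Y$. By (5), $X_n(\tau)/W_{n^2\tau}$ has the law of $X_n(0)$. Since $1/W$ is tight, the law of $X(0)$ is invariant for $X/\int X$. It is therefore the law of $e^{\beta\mathcal B}/\int e^{\beta\mathcal B}$.

To obtain convergence in $L^2$, average (5) over $\tau\in[0,1]$ and use (18). For all $\varepsilon,w>0$,
$$\mathbb P\Big(\sum_{|l|>J}|\hat Y(l)|^2>\varepsilon\Big)\le\mathbb P\Big(\inf_{t\le n^2}W_t<w\Big)+\frac C{J\varepsilon w^2}.$$
So the high modes are uniformly negligible, and the step function of $Y$ converges in law in $L^2$. Normalizing gives the first claim. Finally, (10) and uniform integrability give
$$n^2(\gamma-\lambda)=-\mathbb E\log W_{n^2}\to\frac{\beta^2}2+\frac{\beta^4}{24}.\qquad∎$$

## 5. Numerical examples

The values below are evaluations of the formulas above, not simulations.

**Example 1.** For the seven-point stencil in three dimensions, $\Gamma\approx1.5164$ is Watson's constant. The threshold $\theta=1$ occurs at $\sigma_n^2=1/(1+\sqrt\Gamma)\approx0.448$. Theorem 4 and Remark 3 give the following limits.

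| $\sigma_n^2$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|
| Squared cosine of $x_k-x_\star$ with $v_n$ | 0.981 | 0.905 | 0.721 | 0.326 | 0 |
| Squared cosine of $Ax_k-Ax_\star$ with $u_n$ | 0.883 | 0.724 | 0.505 | 0.196 | 0 |

In the last column the error is localized, by Theorem 5.

**Example 2.** Let $A^TA$ be the periodic tridiagonal matrix with entries $(-\frac14,1,-\frac14)$, so that $\lambda=\frac12$. Here $a_*$ solves $a^4=(1-a)^2\big((1-a)^2-\frac14\big)$, which gives $a_*\approx0.417$. As $n\to\infty$, the decay exponents of the error per $n$ iterations are as follows.

| Quantity | Exponent |
|---|---|
| Bound of Theorem 1 | $0.25$ |
| Root mean square error (Remark 2) | $0.417$ |
| Mean error (Theorem 1) | $0.5$ |
| A single run (Theorem 6) | strictly greater than $0.5$ |

For a generic initial guess, the direction of the mean error tends to the constant vector. The error of a single run is ultimately almost orthogonal to that vector and concentrated on boundedly many coordinates.

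## References

[1] D. Leventhal, A. S. Lewis, Randomized methods for linear constraints: convergence rates and conditioning, Math. Oper. Res. 35 (2010).

[2] A. Ma, D. Needell, A. Ramdas, Convergence properties of the randomized extended Gauss–Seidel and Kaczmarz methods, SIAM J. Matrix Anal. Appl. 36 (2015).

[3] Y. Jiao, B. Jin, X. Lu, Preasymptotic convergence of randomized Kaczmarz method, Inverse Problems 33 (2017).

[4] S. Steinerberger, Randomized Kaczmarz converges along small singular vectors, SIAM J. Matrix Anal. Appl. 42 (2021).

[5] Y. Zhang, H. Li, Convergence directions of the randomized Gauss–Seidel method and its extension, arXiv:2105.10615.

[6] L. Chen, Y. Nakatsukasa, Eigen-componentwise convergence of SGD on quadratic programming, arXiv:2411.06476.

[7] E. H. Bergou, S. Boucherouite, A. Dutta, X. Li, A. Ma, Where have all the Kaczmarz iterates gone?, arXiv:2510.08563.

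[8] A. Agaskar, C. Wang, Y. M. Lu, Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities, IEEE GlobalSIP (2014).

[9] R. Holley, T. M. Liggett, Generalized potlatch and smoothing processes, Z. Wahrsch. Verw. Gebiete 55 (1981).

[10] Y. Nagahata, N. Yoshida, Localization for a class of linear systems, arXiv:0907.4200.

[11] F. Comets, T. Shiga, N. Yoshida, Directed polymers in a random environment: path localization and strong disorder, Bernoulli 9 (2003).

[12] E. Bates, S. Chatterjee, The endpoint distribution of directed polymers, Ann. Probab. 48 (2020).

[13] A. Pikovsky, A. Politi, Dynamic localization of Lyapunov vectors in spacetime chaos, Nonlinearity 11 (1998).

[14] T. Kaijser, A limit theorem for partially observed Markov chains, Ann. Probab. 3 (1975).

[15] F. Comets, V. Vargas, Majorizing multiplicative cascades for directed polymers in random media, ALEA 2 (2006).

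[16] H. Lacoin, New bounds for the free energy of directed polymers in dimension 1+1 and 1+2, Comm. Math. Phys. 294 (2010).

[17] S. Junk, H. Lacoin, Strong disorder and very strong disorder are equivalent for directed polymers, arXiv:2402.02562.

[18] Y. Gu, T. Komorowski, Some recent progress on the periodic KPZ equation, arXiv:2408.14174.

[19] É. Brunet, B. Derrida, Probability distribution of the free energy of a directed polymer in a random medium, Phys. Rev. E 61 (2000).

[20] Y. Gu, T. Komorowski, High temperature behaviors of directed polymer on a cylinder, J. Stat. Phys. 186 (2022).

[21] L. Bertini, G. Giacomin, Stochastic Burgers and KPZ equations from particle systems, Comm. Math. Phys. 183 (1997).

[22] J. Jacod, A. N. Shiryaev, Limit Theorems for Stochastic Processes, 2nd ed., Springer, 2003.

[23] N. Konno, T. Shiga, Stochastic partial differential equations for some measure-valued diffusions, Probab. Theory Related Fields 79 (1988).
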